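\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\EE}{\mathbb E}
\newcommand{\BB}{\mathbb B}
\newcommand{\OO}{\mathbb O}
\newcommand{\SubOpt}{\mathrm{SubOpt}}
\let\hat\widehat

\title{A Short Proof of Zero-Shot Generalization\\ in Offline Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Wang, Yang, Lui and Zhou on zero-shot generalization (ZSG) in offline reinforcement learning (RL), which bounds the suboptimality of pessimistic empirical risk minimization (PERM). We prove it in less than a page, for the same algorithm, oracle and policy classes, using no outside result except Hoeffding's inequality. The proof never compares the estimated values of nearby policies, a step that the original argument needs and does not justify. For values in $[0,1]$ we obtain the original bound with the constant $7$ reduced to $2$. For larger values the bound must be scaled by their range: we show that the unscaled statement is false and that linear scaling is necessary. The same example refutes the companion bound for pessimistic proximal policy optimization (PPPO).
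\end{abstract}

\section{Introduction}

An offline RL agent often has logged trajectories from several environments and must then act in a new one, with no chance to adapt. \citet{wang2025} model this zero-shot generalization (ZSG) problem by drawing $n$ training environments and the test environment from one distribution. Their algorithm PERM evaluates each policy pessimistically in each training environment and returns the policy with the best average. Their main theorem bounds its suboptimality by a supervised learning (SL) error of order $\sqrt{\log\cN/n}$, where $\cN$ is a covering number of the policy class, plus an RL error that measures how well the data cover the optimal policy.

The original proof uses a finite cover of the policy class to control both errors. It establishes pessimism only on the cover, so it has to round the output policy and move between the two policies, in true value and in estimated value. It also needs three lemmas on pessimistic evaluation. This leads us to ask:
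\begin{center}
\emph{Can the RL error of PERM be bounded without covering the policy class?}
\end{center}
It can. We contribute the following.
\begin{itemize}
\item We give a self-contained proof of the PERM bound (Theorem~\ref{thm:main}; the entire proof is Appendix~\ref{app:main}). We apply the oracle's guarantee to a \emph{worst-case test function}. This shows that the evaluation routine is exact, for all policies at once, in MDPs with lowered rewards, and the RL error follows in one line. The cover enters only the SL error. Table~\ref{tab:compare} compares the two proofs.
\item We identify two claims of \citet{wang2025} that cannot be proved as printed (Proposition~\ref{prop:lower}). The SL error of PERM omits the range $R$ of the values, which the original proof treats as $1$. Our bound carries this factor and implies the printed inequality whenever $R\le 7/2$. The bound for their second algorithm, PPPO, fails even when $R=1$.
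\end{itemize}

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs of the PERM bound.}\label{tab:compare}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Ingredient} & \textbf{\citet[App.~B.1]{wang2025}} & \textbf{This paper}\\
\hline
Accuracy of the oracle & union bound over the cover & one test function per dataset\\
Bellman error & from Lemma 5.1 of Jin et al. & proved in two lines\\
Pessimism & separate lemma, by induction & identity \eqref{eq:identity}\\
Error at the optimal policy & from Lemma A.1 of Jin et al. & the same identity\\
Rounding in the RL error & true and estimated values & not needed\\
Continuity of estimated values & asserted & not needed\\
Continuity of true values & asserted & proved by a coupling\\
Concentration & two-sided, used twice & one-sided, used once\\
\hline
\end{tabular}
\end{table}

\noindent\textbf{Notation} We write $[n]=\{1,\dots,n\}$, and $\langle\cdot,\cdot\rangle$ is the inner product over actions. Logarithms are natural. Section numbers of \citet{wang2025} refer to the arXiv version.

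Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:limits} gives the counterexample, Section~\ref{sec:main} states the theorem, and Section~\ref{sec:conclusion} concludes.

\section{Related works}\label{sec:related}

\noindent\textbf{Offline RL} Uncertainty quantifiers, and the fact that the pessimistic Bellman error lies between $0$ and twice the quantifier, are due to \citet{jin2021}. That a pessimistic maximizer pays only for the error at the comparator is a standard argument \citep{buckman2020,jin2021}. We read an estimated value as an exact value under modified rewards. This is the induced MDP of \citet{zanette2021}; see also \citet{cai2020} and \citet{xie2021}. None of these ideas is ours, and we reprove what we use.

\noindent\textbf{Generalization in RL} \citet{ye2023} analyze an optimistic, online counterpart of PERM with the same covering number. They assume that the total mean reward is at most $1$. \citet{wang2025} adopt their covering argument but do not state this assumption. Later work gives information-theoretic bounds for meta-RL \citep{liu2025} and studies how the structure of pessimism affects generalization \citep{weltevrede2026}. We know of no proof of the PERM bound other than the original. Our counterexample is the textbook no-free-lunch argument \citep[Chapter~5]{shalev2014} placed inside an MDP. Lower bounds for related online problems with varying transitions appear in \citet{kwon2021} and \citet{tian2021}.

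\section{Preliminaries}\label{sec:prelim}

The setting, the oracle and the algorithm are those of \citet{wang2025}.

\noindent\textbf{Contextual MDP} Each context $c$ specifies an episodic MDP $\cM_c$ with rewards in $[0,1]$. All contexts share the state space $\cS$, the action space $\cA$, the horizon $H$ and the initial state $x_1$. The Bellman operator at stage $h$ is
$(\BB_{c,h}V)(s,a)=\EE_{\cM_c}[r_h+V(s_{h+1})\mid s_h=s,\,a_h=a]$.

\noindent\textbf{Policy and value function} A policy is a sequence of maps $\pi_h:\cS\to\Delta(\cA)$, $h\in[H]$. We write $\EE_{c,\pi}$ for the expectation over a fresh trajectory of $\pi$ in $\cM_c$ started at $x_1$, with any offline data held fixed. For a distribution $C$ of contexts, put
\[
v_c(\pi)=\EE_{c,\pi}\Big[\sum_{h=1}^H r_h\Big],\qquad J(\pi)=\EE_{c\sim C}\,v_c(\pi).
\]
Let $R>0$ be an upper bound on $v_c(\pi)$ over all contexts and policies. One may always take $R=H$, and $R=1$ under the normalization of \citet{ye2023}.

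Fix a policy class $\Pi$, let $\pi^*$ maximize $J$ over $\Pi$, and define $\SubOpt(\pi)=J(\pi^*)-J(\pi)$. Let $\cN<\infty$ be the covering number of $\Pi$ at radius $1/(Hn)$ in the distance
\[
\mathrm d(\pi,\rho)=\sup_{s,h}\|\pi_h(\cdot|s)-\rho_h(\cdot|s)\|_1.
\]

\noindent\textbf{Offline RL data collection process} The $n$ training contexts are drawn i.i.d.\ from $C$, and a subscript $i$ refers to the $i$-th one. We receive $K$ trajectories from each $\cM_i$. Their stage-$h$ tuples $(s,a,r,s')$ form the dataset $\cD_{i,h}$. Given the contexts, each $\cD_{i,h}$ is \emph{compliant}: conditionally on the earlier tuples and the current $(s,a)$, the pair $(r,s')$ has the law prescribed by $\cM_i$ at stage $h$. The actions are otherwise arbitrary.

\noindent\textbf{Oracle and algorithm} Let $\cV\subseteq[0,H]^{\cS}$ be the class of test functions on which the algorithm may call the oracle.

\begin{definition}[{\citealp[Section~5.1]{wang2025}}]\label{def:oracle}
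The oracle $\OO(\cD,V,\xi)$ returns two functions $\hat\BB V$ and $\Gamma$ on $\cS\times\cA$. A call is \emph{accurate} if $|\hat\BB V-\BB V|\le\Gamma$ everywhere, where $\BB$ is the true Bellman operator. For every compliant $\cD$ and every test function $V_{\cD}\in\cV$, which may depend on $\cD$, the call $\OO(\cD,V_{\cD},\xi)$ is accurate with probability at least $1-\xi$.
\end{definition}

The dependence of $V_{\cD}$ on $\cD$ is part of the original definition, and the remark following it there says so explicitly. As usual, we take maxima to be attained and events and selections to be measurable.

Pessimistic policy evaluation (PPE) of $\pi$ in environment $i$ starts from $\hat V^\pi_{i,H+1}=0$ and computes, for $h=H,\dots,1$,
\begin{align*}
\big(\hat\BB_{i,h}\hat V^\pi_{i,h+1},\ \Gamma^\pi_{i,h}\big)&=\OO\big(\cD_{i,h},\hat V^\pi_{i,h+1},\xi\big),\\
\hat Q^\pi_{i,h}&=\hat\BB_{i,h}\hat V^\pi_{i,h+1}-\Gamma^\pi_{i,h},\ \text{ clipped to }[0,H-h+1],\\
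\hat V^\pi_{i,h}(s)&=\big\langle\hat Q^\pi_{i,h}(s,\cdot),\pi_h(\cdot|s)\big\rangle.
\end{align*}
PERM takes $\xi=\delta/(3nH\cN)$ and outputs
\[
\hat\pi\in\operatorname*{argmax}_{\pi\in\Pi}\hat J(\pi),\qquad \hat J(\pi)=\frac1n\sum_{i=1}^n\hat V^\pi_{i,1}(x_1).
\]
With $\Gamma_{i,h}=\Gamma^{\pi^*}_{i,h}$, the RL error is
\[
I_2=\frac2n\sum_{i=1}^n\sum_{h=1}^H\EE_{i,\pi^*}\big[\Gamma_{i,h}(s_h,a_h)\big].
\]

\section{Limits of offline RL with zero-shot generalization}\label{sec:limits}

We first determine which statement can be proved. Sections~5.2 and~5.3 of \citet{wang2025} claim that
\begin{align}
\SubOpt(\hat\pi)&\le7\sqrt{2\log(6\cN/\delta)/n}+I_2&&\text{with probability at least }1-\delta,\label{eq:printed}\\
\SubOpt(\pi^{\rm PPPO})&\le10\sqrt{H^2\log|\cA|/n}+5I_2&&\text{with probability at least }2/3.\label{eq:pppo}
\end{align}
We need only two facts about PPPO. It computes a policy from the data, and the quantifiers in its $I_2$ come from split data, in which stage $h$ uses the trajectories numbered $h$ modulo $H$.

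\begin{proposition}\label{prop:lower}
Let $n\ge1$, $H\ge2$, $|\cS|=2n+1$, $|\cA|=2$, $\xi\in(0,1)$ and $\varepsilon>0$. There are a set $\Pi_0$ of $4^n$ policies, an oracle satisfying Definition~\ref{def:oracle}, and a family of contextual MDPs with compliant data and $R=H-1$, such that for every class $\Pi\supseteq\Pi_0$:
\begin{enumerate}
\item[(i)] $I_2\le\varepsilon$ on every instance of the family, with or without data splitting;
\item[(ii)] every algorithm has, on some instance, $\SubOpt\ge R/4$ with probability at least $1/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Let $\Pi$ be the class of all policies and let $\varepsilon$ be small. For $H=2$ and $n=10^4$, the first term of \eqref{eq:pppo} is below $0.17$, while $R/4=0.25$. So \eqref{eq:pppo} is false.

For \eqref{eq:printed}, take $n=1$, $\delta=1/3$ and $H=10^5$. Rounding action probabilities to multiples of $1/H$ gives $\cN\le(H+1)^{3H}$. The first term of \eqref{eq:printed} is then below $19{,}000$, while $R/4>24{,}000$. So \eqref{eq:printed} is false unless the values are normalized.

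Finally, for $\Pi=\Pi_0$ and $\delta=1/3$ we have $\sqrt{2\log(6\cN/\delta)/n}<3$ for all $n$ and $H$. Any valid coefficient of this square root is therefore at least $R/12$.

\section{Provable zero-shot generalization of PERM}\label{sec:main}

\subsection{Suboptimality bound}

\begin{theorem}\label{thm:main}
For every policy class $\Pi$, every oracle satisfying Definition~\ref{def:oracle} and every $\delta\in(0,1)$, the output of PERM satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\SubOpt(\hat\pi)\le\underbrace{2R\sqrt{\frac{2\log(6\cN/\delta)}{n}}}_{I_1:\ \text{SL error}}+\underbrace{\frac2n\sum_{i=1}^n\sum_{h=1}^H\EE_{i,\pi^*}\big[\Gamma_{i,h}(s_h,a_h)\big]}_{I_2:\ \text{RL error}}.
\end{equation}
In particular, \eqref{eq:printed} holds as printed whenever $R\le7/2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The two errors come from two separate facts. First, $\hat\pi$ is within $I_2$ of $\pi^*$ on average over the training environments. This involves no cover. Second, no policy's gap to $\pi^*$ grows by more than $I_1$ when we pass from the training environments to $C$. This involves neither the trajectories nor the oracle.

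\begin{remark}
The proof works for every $\xi\le\delta/(3nH)$. Under Definition~\ref{def:oracle}, PERM therefore need not know $\cN$.
\end{remark}

In finite MDPs the cover can be removed from the SL error too.

\begin{corollary}\label{cor:tabular}
If $\cS$ and $\cA$ are finite, Theorem~\ref{thm:main} holds with $I_1$ replaced by
\[
R\sqrt{\frac{2\big(H|\cS|\log|\cA|+\log(6/\delta)\big)}{n}}.
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:tabular}.
\end{proof}

For the class of all policies, the term $H|\cS|\log|\cA|$ improves on the estimate $\log\cN=O(H|\cS||\cA|\log(1+|\cA|Hn))$ used by \citet{wang2025}.

\subsection{Oracles guaranteed only for fixed policies}

The original proof invokes the oracle's guarantee only for policies fixed in advance. To reach $\hat\pi$, it asserts the case $R=1$ of
\begin{equation}\label{eq:stable}
\big|\hat V^\pi_{i,1}(x_1)-\hat V^\rho_{i,1}(x_1)\big|\le R/n\quad\text{whenever }\mathrm d(\pi,\rho)\le1/(Hn).
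\end{equation}
Definition~\ref{def:oracle} does not make the oracle continuous in $V$, so \eqref{eq:stable} is an additional premise. Our argument also covers this reading of the hypotheses.

\begin{proposition}\label{prop:fixed}
In place of Definition~\ref{def:oracle}, suppose only that for each fixed policy, each call made by PPE is accurate with probability at least $1-\xi$. If \eqref{eq:stable} holds, then \eqref{eq:main} holds with probability at least $1-\delta$. Without \eqref{eq:stable}, it can fail with probability one.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

The PERM bound follows from a worst-case test function, one Bellman identity, one coupling and Hoeffding's inequality. Its SL error must scale with the range of the values, and the PPPO bound is false as stated. We have not revisited the construction of an oracle for linear MDPs. It would also be useful to know which relations among the environments' transitions allow a guarantee for PPPO that is independent of the number of states.

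\appendix
\begin{center}
\LARGE\textbf{Appendix}
\end{center}
\begin{itemize}
\item Appendix~\ref{app:lower} constructs the counterexample of Section~\ref{sec:limits}.
\item Appendix~\ref{app:upper} proves the results of Section~\ref{sec:main}. The proof of Theorem~\ref{thm:main} relies only on the definitions in Section~\ref{sec:prelim}.
\end{itemize}

\section{Results in Section~\ref{sec:limits}}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{Instances.} Let $\cS=\{x_1,z_1,\dots,z_{2n}\}$ and $\cA=\{0,1\}$, and let $C$ be uniform on $[2n]$. An instance is indexed by $\theta\in\{0,1\}^{2n}$. In context $c$, every transition leads to $z_c$, and the reward is $1$ at $(z_c,\theta_c)$ and $0$ elsewhere. The policy that plays $0$ at $x_1$ and $\theta_c$ at each $z_c$ earns the maximal value $R=H-1$ in every context. Let $\Pi_0$ consist of these $4^n$ policies. Take $K$ divisible by $2H$. In each environment, the first $K/2$ trajectories always play $0$ and the rest always play $1$. These data are compliant.

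\emph{Oracle.} Given a dataset of $m$ tuples, put
\[
\gamma_k=\sqrt{\frac{\log\big(2m|\cS||\cA|(|\cS|+1)/\xi\big)}{2k}}.
\]
At a pair $(s,a)$ seen $k\ge1$ times, return the sample mean of $r+V(s')$ and $\Gamma=(1+H|\cS|)\gamma_k$. At an unseen pair, return $0$ and $\Gamma=H+1$.

This oracle is valid for every MDP on $\cS\times\cA$. Indeed, by compliance, the Azuma--Hoeffding inequality applies to the first $k$ visits to a pair. The average reward, and the frequency of each next state, each deviate from their means by more than $\gamma_k$ with probability at most $2e^{-2k\gamma_k^2}$. Take a union bound over the pairs, over $k\le m$ and over these $|\cS|+1$ averages. With probability at least $1-\xi$ no such deviation occurs, and then the call is accurate for every $V\in[0,H]^{\cS}$.

\emph{Part (i).} Every pair reachable at stage $h$ of $\cM_i$ appears at least $K/(2H)$ times in the stage-$h$ data, even after splitting. Hence $I_2=O(\sqrt{\log K/K})$ for fixed $n,H,\xi$, uniformly in $\theta$ and in the sampled contexts. Fix $K$ so large that $I_2\le\varepsilon$.

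\emph{Part (ii).} On instance $\theta$,
\[
\SubOpt_\theta(\pi)=\frac1{2n}\sum_{c=1}^{2n}\sum_{h=2}^H\pi_h(1-\theta_c\,|\,z_c).
\]
Draw $\theta$ uniformly. Condition on the sampled contexts, their bits $\theta_c$ and the algorithm's randomness. This fixes the output $\pi$, while the bits of the unsampled contexts, at least $n$ in number, remain uniform. Let $\theta'$ be $\theta$ with those bits flipped. Then $\theta'$ has the same conditional law as $\theta$, and
\[
\SubOpt_\theta(\pi)+\SubOpt_{\theta'}(\pi)\ge\frac{n(H-1)}{2n}=\frac R2.
\]
So $\SubOpt_\theta(\pi)\ge R/4$ with probability at least $1/2$. By averaging, the same holds for some fixed $\theta$.
\end{proof}

\section{Proof of Theorems in Section~\ref{sec:main}}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the inequality of \citet{hoeffding1963}: the average of $n$ i.i.d.\ variables in $[-R,R]$ falls more than $t$ below its mean with probability at most $e^{-nt^2/(2R^2)}$. Put
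\[
J_n(\pi)=\frac1n\sum_{i=1}^nv_i(\pi),\qquad t=R\sqrt{\frac{2\log(6\cN/\delta)}{n}}.
\]

\begin{proof}
\emph{Step 1: all calls are accurate.} For each $(i,h)$, choose as $V_{\cD_{i,h}}$ a function in $\cV$ on which the oracle is inaccurate, if there is one, and any function in $\cV$ otherwise. Definition~\ref{def:oracle}, applied to this choice, says that an inaccurate function exists with probability at most $\xi$. So with probability at least $1-nH\xi\ge1-\delta/3$, every call for every policy is accurate. We work on this event.

\emph{Step 2: the RL error.} Fix $\pi$ and $i$, and let $b=\BB_{i,h}\hat V^\pi_{i,h+1}$, which takes values in $[0,H-h+1]$. Before clipping, $\hat Q^\pi_{i,h}$ lies in $[b-2\Gamma^\pi_{i,h},\,b]$. Clipping to an interval containing $b$ keeps it there. Hence $\iota_h:=b-\hat Q^\pi_{i,h}$ lies in $[0,2\Gamma^\pi_{i,h}]$.

Now $\hat Q^\pi_{i,h}=\BB_{i,h}\hat V^\pi_{i,h+1}-\iota_h$ is the Bellman equation of $\pi$ in $\cM_i$ with rewards $r_h-\iota_h(s_h,a_h)$. Therefore
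\begin{equation}\label{eq:identity}
\hat V^\pi_{i,1}(x_1)=v_i(\pi)-\sum_{h=1}^H\EE_{i,\pi}\big[\iota_h(s_h,a_h)\big].
\end{equation}
Averaging over $i$ gives $\hat J(\hat\pi)\le J_n(\hat\pi)$ and $\hat J(\pi^*)\ge J_n(\pi^*)-I_2$. Since $\hat\pi$ maximizes $\hat J$,
\begin{equation}\label{eq:train}
J_n(\pi^*)-I_2\le\hat J(\pi^*)\le\hat J(\hat\pi)\le J_n(\hat\pi).
\end{equation}

\emph{Step 3: the SL error.} Let $\eta=1/(2Hn)$ and suppose $\mathrm d(\pi,\rho)\le2\eta$. At each state, $\min(\pi_h,\rho_h)$ has mass at least $1-\eta$. Normalizing it to a distribution $\mu_h$, we can write
\[
\pi_h=(1-\eta)\mu_h+\eta\pi'_h,\qquad\rho_h=(1-\eta)\mu_h+\eta\rho'_h
\]
for some policies $\pi',\rho'$. Choose the mixture components of both policies by the same $H$ independent coins, tossed in advance. Given the coins, we have two policies with values in $[0,R]$, and they differ with probability at most $H\eta$. Thus
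\begin{equation}\label{eq:couple}
|v_c(\pi)-v_c(\rho)|\le RH\eta=\frac R{2n}\quad\text{for every context }c.
\end{equation}

Fix a cover of $\Pi$ of size $\cN$ and radius $2\eta$. For each $\rho$ in it, the variables $v_i(\pi^*)-v_i(\rho)$ are i.i.d.\ in $[-R,R]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/6$,
\begin{equation}\label{eq:conc}
J(\pi^*)-J(\rho)\le J_n(\pi^*)-J_n(\rho)+t\quad\text{for every $\rho$ in the cover.}
\end{equation}
By \eqref{eq:couple}, this extends to every policy in $\Pi$ with $t+R/n\le2t$ in place of $t$. Apply it to $\hat\pi$ and use \eqref{eq:train} to get $\SubOpt(\hat\pi)\le I_2+2t$. The total failure probability is at most $\delta/3+\delta/6<\delta$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tabular}}\label{app:tabular}

We use the classical passage from behavioral to mixed strategies \citep{kuhn1953}. To run $\pi$, draw an action from $\pi_h(\cdot|s)$ in advance, independently for every $(h,s)$. No pair $(h,s)$ is visited twice, so the law of the trajectory is unchanged. Hence $v_c(\pi)$ is a convex combination of the values of the $|\cA|^{H|\cS|}$ deterministic policies, with weights that do not depend on $c$.

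Derive \eqref{eq:conc} for the deterministic policies, with $|\cA|^{H|\cS|}$ in place of $\cN$ in $t$. Taking convex combinations extends it to every policy with no loss. Apply it to $\hat\pi$ and use \eqref{eq:train}.\qed

\subsection{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}

Assume \eqref{eq:stable}. With probability at least $1-(\cN+1)nH\xi\ge1-2\delta/3$, all calls for $\pi^*$ and for the policies of the cover are accurate, so the bounds on $\iota_h$ and \eqref{eq:identity} apply to these policies. Let $\rho$ be a point of the cover nearest to $\hat\pi$. Then
\[
J_n(\pi^*)-I_2\le\hat J(\pi^*)\le\hat J(\hat\pi)\le\hat J(\rho)+R/n\le J_n(\rho)+R/n.
\]
With \eqref{eq:couple} and \eqref{eq:conc}, this gives $\SubOpt(\hat\pi)\le I_2+t+3R/(2n)\le I_2+2t$, because $\sqrt{2\log6}>3/2$. The failure probability is at most $2\delta/3+\delta/6<\delta$.

For the second claim, take one context, one state, $\cA=\{0,1\}$ and $H=2$, and let $\Pi$ contain all policies. The first reward is uniform on $[0,1]$ and the second equals the second action. So $J(\pi)=1/2+p$, where $p=\pi_2(1|x_1)$. Let $U_i$ be the first reward recorded in $\cD_{i,1}$, and fix a space-filling curve $g$ from $[0,1/2]$ onto $[0,1]^n$.

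Let the oracle be exact with $\Gamma=0$, with one exception. On $\cD_{i,1}$ it returns $\hat\BB V=2$ if $V(x_1)\le1/2$ and $U_i$ is a coordinate of $g(V(x_1))$. PPE submits $V(x_1)=p$ at this stage, so for each fixed policy all calls are almost surely accurate. However, some $p\le1/2$ has $g(p)=(U_1,\dots,U_n)$ and hence $\hat J=2$, whereas $\hat J\le3/2$ whenever $p>1/2$. PERM therefore always has $\SubOpt(\hat\pi)\ge1/2$. Since $I_2=0$, $R=3/2$ and $\cN\le(2n+1)^2$, this contradicts \eqref{eq:main} for large $n$.\qed

\end{document}
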